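\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\emph{Proof.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\is}{\imath_s}
\newcommand{\ws}{\omega_s}
\newcommand{\wg}{\omega_g}
\newcommand{\vt}{\vartheta}
\newcommand{\Sal}{\mathbf{S}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Signal injection recovers the speed at zero stator frequency in a distributed model of the cage induction motor with saturated teeth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signal injection is believed to reveal the speed of a saturated induction motor at zero stator frequency. We prove this for a distributed model that keeps all the space harmonics created by saturation. The model has sinusoidal stator windings, ideal yokes, a continuous cage with linear leakage, and an arbitrary smooth, strictly concave tooth magnetization curve. At every nonzero stator current, the steady-state saliency matrix determines the slip, globally and with nonvanishing sensitivity. With this matrix treated as an exact measurement, a finite-dimensional controller locally regulates the speed under an unknown constant load, around any magnetized zero-frequency operating point. For the current-fed motor with small acceleration, a scalar law controls the slip from any initial state. If the curve is analytic with a finite saturation level, the exact response to arbitrarily small flux ripples determines the entire rotor flux distribution at every instant.
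\end{abstract}

\section{Introduction}

A drive without a shaft sensor has to infer the speed from the stator terminals. For the Induction Motor (IM) this breaks down at zero stator frequency, where the steady current is the same at all speeds. The defect is well documented for the unsaturated motor~\cite{Ibarra,Koteich}, and it persists in Lagrangian models with saturation~\cite{Basic}. Observers with convergence proofs, such as~\cite{Pyrkin}, accordingly need some excitation.

One remedy is a low-frequency probe that shakes the rotor~\cite{Hinkkanen}. Another is a High-Frequency (HF) probe that detects the anisotropy caused by saturation~\cite{Jansen,Ha,Yoon}. Combes, Malrait, Martin and Rouchon~\cite{Source} gave the second method a control-theoretic form. In a two-axis model defined by an energy function, injection supplies a virtual measurement, the saliency matrix. They concluded that this measurement restores observability on the whole zero-frequency line, on the basis of a numerical test with one fictitious energy. Both the modeling~\cite{Energy} and the extraction of virtual measurements~\cite{Virtual,Yi,PWM} have been developed further, but we know of no published proof of that conclusion.

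Two difficulties stand in the way. First, the conclusion is false for a general energy: adding $\varepsilon|\phi_r|^4$ to the unsaturated energy gives a saturated model whose saliency matrix is constant. A proof must therefore use the way iron saturates. Second, a saturated cage is not a two-axis system. The teeth flatten the flux wave, and the cage responds to its harmonics~\cite{Lee,Moreira}.

We start instead from the magnetization curve of the teeth and keep every harmonic, so that the rotor state is a function on the circle. For this model, and for any curve satisfying the concavity assumption~\eqref{eq:B}, we prove the following.
\begin{itemize}
\item At any nonzero stator current, the steady-state saliency matrix traces a simple regular closed curve as the slip ranges over $\R\cup\{\infty\}$. With linear stator leakage, the orientation of the saliency alone never suffices to determine the slip on this whole range (Theorem~\ref{th:sal}).
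\item On the zero-frequency line, at nonzero current, every injection direction but at most one makes the linearized motor exponentially detectable. A finite-dimensional controller then regulates the speed of the nonlinear motor locally, despite an unknown constant load (Theorem~\ref{th:local}).
\item For the current-fed motor with small acceleration, the slip can be estimated and controlled from any initial state, with an error proportional to the acceleration (Theorem~\ref{th:global}).
\item If the curve is analytic with a finite saturation level, the nonlinear part of the current ripple determines the whole rotor flux distribution, in any transient (Theorem~\ref{th:tomo}).
\end{itemize}
Saturation is not assumed weak. As in~\cite{Source}, virtual measurements are treated as exact outputs. Slotting, skin effect, and saturation of the yokes or rotor bridges are not modeled.

The main tool is the counting of sign changes, which goes back to Sturm and to the theory of variation-diminishing kernels~\cite{Karlin}. The difference between two saturation patterns turns out to have too few sign changes to be invisible in all three entries of the saliency matrix.

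Section~\ref{sec:nohf} sets up the model and finds the shape of its steady states. Section~\ref{sec:hf} studies the saliency matrix, and section~\ref{sec:obs} draws the consequences for observation and control.

\section{The saturated cage IM without signal injection}\label{sec:nohf}

\subsection{A distributed model of the cage IM}

We work in a $dq$ frame turning at speed~$\ws$. The electrical rotor speed is~$\omega$, the slip is $\wg:=\ws-\omega$, and $x$ is the electrical angle along the air gap. A \emph{wave} is a function with $f(x+\pi)=-f(x)$. We set
\[
e(x):=\begin{pmatrix}\cos x\\ \sin x\end{pmatrix},\qquad
\ip{f}{g}:=\frac1\pi\int_0^{2\pi}fg\,dx,
\]
and $\|f\|^2:=\ip ff$. The rotation by $\pi/2$ is denoted by~$\J$. Let $\V$ be the space of $H^1$ waves, with norm $\|f'\|\ge\|f\|$. Its dual $\V^*$ has the norm $\|f\|_*:=\|\partial_x^{-1}f\|$.

The motor is described as follows.
\begin{itemize}
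\item The stator windings are sinusoidal, so the current $\is\in\R^2$ creates the magnetomotive force (MMF) $\is^Te$. The stator leakage co-energy $W_s(\is)$ is convex, rotation invariant and~$C^3$. It may saturate.
\item The cage is a continuum of meshes carrying the current wave~$j\in\V$, so the bar currents are proportional to~$j'$. The bars, into which the end rings are lumped, have resistance $R_r>0$ and leakage inductance $L_l>0$.
\item The yokes are ideal. The total MMF $y:=\is^Te+j$ drives the flux density $B(y(x))$ through the air gap and teeth at angle~$x$.
\end{itemize}
A continuum of saturable teeth also appears in~\cite{Sullivan}, where it leads to a two-axis model. Throughout the paper $B$ is odd and $C^2$, $B''$ is bounded, and
\begin{equation}\label{eq:B}
B''(y)<0\ \text{ for } y>0,\qquad L_\infty:=\lim_{y\to\infty}B'(y)>0.
\end{equation}
In words, the differential permeability decreases with the field. We put $L_m:=B'(0)$, so that $L_\infty<B'\le L_m$.

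The magnetic co-energy is
\[
W_s(\is)+\frac{L_l}{2}\|j'\|^2+\frac1\pi\int_0^{2\pi}\!\!\int_0^{y(x)}B(s)\,ds\,dx,
\]
and its gradient gives the stator flux and the rotor flux wave,
\begin{subequations}\label{eq:flux}
\begin{align}
\phi_s&=\nabla W_s(\is)+\ip{B(y)}{e},\label{eq:phis}\\
\phi_r&=-L_lj''+B(y).\label{eq:phir}
\end{align}
\end{subequations}
The co-energy is strongly convex. Hence \eqref{eq:flux} is a $C^2$ diffeomorphism from $\R^2\times\V$ onto $\R^2\times\V^*$, and $(\is,\phi_r)$ are also global coordinates. The dynamics are
\begin{subequations}\label{eq:dyn}
\begin{align}
\dot\phi_s&=u_s-R_s\is-\ws\J\phi_s,\label{eq:stator}\\
\partial_t\phi_r&=R_rj''+\wg\phi_r',\label{eq:rotor}\\
\tfrac{J_l}{n}\dot\omega&=T_e-T_l,\qquad T_e:=-n\phi_s^T\J\is,
\end{align}
\end{subequations}
with $n$ pole pairs, inertia $J_l$ and load torque~$T_l$. The controls are $u_s$ and~$\ws$. When $\phi_r$ is written in the rotor frame, the transport term disappears and \eqref{eq:dyn} becomes an ordinary differential equation in a Hilbert space; solutions are understood in this sense. For linear~$B$ and quadratic~$W_s$, the first harmonic of \eqref{eq:dyn} is the textbook model. Restricting $j$ to its first harmonic in the co-energy gives a model of the class considered in~\cite{Source}.

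The rotor equation is a contraction. For two flux waves with the same~$\is$, \eqref{eq:phir} gives $\delta\phi_r=A\,\delta j$, where $A=-L_l\partial_x^2+D$ and $0<D(x)\le L_m$ is a divided difference of~$B$. As $A\le-(L_l+L_m)\partial_x^2$, the $\V^*$ inner product of $\delta\phi_r$ and $R_r\delta j''$ is
\[
-R_r\ip{\delta\phi_r}{A^{-1}\delta\phi_r}\le-\gamma\|\delta\phi_r\|_*^2,\quad \gamma:=\frac{R_r}{L_l+L_m}.
\]
Translations preserve the norm. So if two waves solve \eqref{eq:rotor} with the same $\is(t)$ and $\wg(t)$, one of them with an extra forcing~$d$, their distance $E$ in $\V^*$ satisfies
\begin{equation}\label{eq:contr}
\dot E\le-\gamma E+\|d\|_*.
\end{equation}

\subsection{The steady states and their shape}

It is convenient to include infinite slip. We therefore write $L_l\wg/R_r=\tan\vt$, with $\vt$ on the \emph{slip circle} $\R/\pi\mathbb Z$. By \eqref{eq:rotor}, a steady state satisfies $R_rj'+\wg\phi_r=0$. Thus $j=0$ if $\vt=0$, and otherwise
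\begin{equation}\label{eq:ss}
-L_lj''+\kappa j'+B(y)=0,\qquad\kappa:=\frac{R_r}{\wg}=L_l\cot\vt.
\end{equation}
Both cases read $j+K_\vt B(y)=0$, where $K_\vt$ multiplies the harmonic of odd order $k$ by
\[
\frac{\sin\vt}{L_l(\mathrm ik\cos\vt+k^2\sin\vt)}.
\]

\begin{lemma}\label{lem:exist}
For each $(\is,\vt)$ this equation has a unique solution. The map $(\is,\vt)\mapsto y$ is $C^1$ for the uniform norm. The wave $\phi_r$ depends continuously on $(\is,\vt)$ in $L^2$, and for fixed $\is$ it is Lipschitz in $\vt$ with values in~$\V^*$.
\end{lemma}
\begin{pf}
With $m:=B(y)$ the equation is $B^{-1}(m)+K_\vt m=\is^Te$. The multiplier has nonnegative real part, so the left side is Lipschitz and strongly monotone on $L^2$ waves. This gives existence and uniqueness.

The multiplier and its derivative in $\vt$, which is $\mathrm ik/[L_l(\mathrm ik\cos\vt+k^2\sin\vt)^2]$, are bounded by $1/(L_l|k|)$. Hence $K_\vt$ is Lipschitz in $\vt$ as an operator $L^2\to\V$ and, by dominated convergence, $C^1$ as an operator $L^2\to C^0$. On continuous waves,
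\begin{equation}\label{eq:fred}
v\mapsto v+K_\vt\bigl(B'(y)v\bigr)
\end{equation}
is a compact perturbation of the identity. Pairing with $B'(y)v$ shows it is injective, hence invertible, so the implicit function theorem applies. Then $j=-K_\vt B(y)$ is Lipschitz in $\V$, and $\phi_r$ in~$\V^*$. Finally, $\phi_r$ is obtained from $B(y)$ by the multiplier $\mathrm ik\cos\vt/(\mathrm ik\cos\vt+k^2\sin\vt)$, which is continuous in $\vt$ and bounded by~$1$.
\end{pf}

From now on, steady states are normalized by $\is=(I,0)^T$ with $I>0$. We write $y_\vt$ when the slip matters. By uniqueness,
\begin{equation}\label{eq:mirror}
y_{-\vt}(x)=y_\vt(-x).
\end{equation}
For $\vt\ne0$, \eqref{eq:ss} is equivalent to
\begin{equation}\label{eq:ssy}
-L_ly''+\kappa y'+B(y)=I(L_l\cos x-\kappa\sin x),
\end{equation}
so $y$ is~$C^4$. Pairing \eqref{eq:ss} with $j'=y'+I\sin x$ gives, for finite nonzero slip,
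\begin{equation}\label{eq:torque}
\frac{T_e}{n}=-I\ip{B(y)}{\sin}=\kappa\|j'\|^2=\frac{\wg}{R_r}\|\phi_r\|^2.
\end{equation}

Call a continuous wave \emph{two-pole} if it has exactly one zero modulo~$\pi$. Its sign then alternates on intervals of length~$\pi$. If $v'$ is two-pole, so is the wave~$v$. We write $f\sim g$ when $f$ and $g$ have the same sign at every point. The next lemma is a classical consequence of the maximum principle.

\begin{lemma}\label{lem:sturm}
Let $\kappa\in\R$ and $D\ge0$. If $v$ is a $C^2$ wave and $f:=-L_lv''+\kappa v'+Dv$ is two-pole, then $v$ is two-pole.
\end{lemma}
\begin{pf}
Translate so that $f>0$ on $(0,\pi)$. Since $v(\pi)=-v(0)$, we may assume $v(0)\ge0$, after the reflection $x\mapsto\pi-x$ if necessary. At a nonpositive local minimum of $v$ we would have $f\le0$, so there is none in $(0,\pi)$. Let $x_1$ be the last point of $[0,\pi]$ where $v\ge0$. Then $v>0$ on $(0,x_1)$ and $v<0$ on $(x_1,\pi]$. If $v(0)=0$, then $x_1=\pi$. If $v(0)>0$, then $x_1$ is the only zero in $[0,\pi]$.
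\end{pf}

The following description of the steady states is the core of the paper.

\begin{lemma}\label{lem:shape}
\emph{(a)} The waves $y$, $y'$ and $\partial_\vt y$ are two-pole for every~$\vt$.

\emph{(b)} The wave $y_{\vt_1}-y_{\vt_2}$ is two-pole whenever $\vt_1\ne\vt_2$.

\emph{(c)} The wave $y_{\vt_1}+y_{\vt_2}$ is two-pole if $\vt_1,\vt_2\in[0,\frac\pi2]$, and also if $\vt_2=-\vt_1$.
\end{lemma}
\begin{pf}
(a) Let $\vt\neq0$. Differentiating \eqref{eq:ssy} in $x$ and applying Lemma~\ref{lem:sturm} with $D=B'(y)$ shows that $y'$, hence~$y$, is two-pole. Differentiating \eqref{eq:ss} gives $-L_lj'''+\kappa j''=-B'(y)y'$, so $j'$ and $j$ are two-pole, by the lemma with $D=0$. The wave $v=\partial_\kappa y$ solves $-L_lv''+\kappa v'+B'(y)v=-j'$ and is two-pole as well. At $\vt=0$ we have $y=I\cos x$, $K_0=0$ and $\partial_\vt K_\vt=L_l^{-1}\partial_x^{-1}$. Therefore
\begin{equation}\label{eq:zero}
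\partial_\vt y\big|_{\vt=0}=-L_l^{-1}\partial_x^{-1}B(I\cos x)\sim-\sin x.
\end{equation}

(b) If one slip is zero, the difference is $\pm j$ for the other slip. Otherwise $v=j_1-j_2$ solves
\[
-L_lv''+\kappa_1v'+Dv=(\kappa_2-\kappa_1)j_2',
\]
where $D>0$ is a divided difference of~$B$. Lemma~\ref{lem:sturm} applies.

(c) Let $0<\vt<\frac\pi2$, so that $\kappa>0$, and put $y_\pm(x):=y(x)\pm y(-x)$. By (b) and \eqref{eq:mirror}, the odd wave $y_-$ is two-pole. It has the sign of $B(y(x))-B(y(-x))$, and $\ip{B(y)}{\sin}<0$ by~\eqref{eq:torque}. Thus $y_-\sim-\sin x$, and in particular $y'(0)\le0$.

We claim that $y_+\sim\cos x$. This even wave vanishes at $\pm\frac\pi2$. If the claim fails, $y_+$ has a nonpositive local minimum at some $x_*\in[0,\frac\pi2)$. Adding \eqref{eq:ssy} to its mirror image gives
\[
-L_ly_+''+\kappa y_-'+B(y(x))+B(y(-x))=2IL_l\cos x.
\]
At $x_*$ the first term is nonpositive, and so is the sum of the two terms in~$B$. Hence $y_-'(x_*)=y'(x_*)+y'(-x_*)>0$. But $y_+'(x_*)=y'(x_*)-y'(-x_*)=0$, so $y'(\pm x_*)>0$. These two points are less than $\pi$ apart and $y'$ is two-pole. It follows that $y'(0)>0$, a contradiction. This proves the claim, and with it the case $\vt_2=-\vt_1$ (which reduces to (a) for $\vt_1=0,\frac\pi2$).

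Now $2y=y_++y_-$ is positive on $(-\frac\pi2,0]$. Also $2y'(\frac\pi2)=y_+'(\frac\pi2)\le0$ and $y'(0)\le0$. As $y'$ is two-pole,
\begin{equation}\label{eq:loc}
y>0\text{ on }(-\tfrac\pi2,0],\qquad y'<0\text{ on }(0,\tfrac\pi2).
\end{equation}
This also holds for $\vt=0$ and $\vt=\frac\pi2$. Indeed $y$ is then even, $y$ and $y'$ are two-pole, and $y(0)\ge0$ by continuity in~$\vt$. A sum of two waves satisfying \eqref{eq:loc} satisfies it too, and so has exactly one zero in $(-\frac\pi2,\frac\pi2]$.
\end{pf}

\subsection{What the terminals reveal in steady state}

A two-pole wave is not orthogonal to the sinusoid with the same zeros. By \eqref{eq:phis} and Lemma~\ref{lem:shape}(b), two different slips at the same current therefore give different stator fluxes. When $\ws\ne0$, \eqref{eq:stator} gives $\phi_s$ from $u_s$ and~$\is$, so the terminals determine the steady state. When $\ws=0$, it only gives $u_s=R_s\is$. Every speed, with its load~\eqref{eq:torque}, is then compatible with the same terminal data. The obstruction of~\cite{Basic,Source} is thus present in the distributed model.

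The torque, on the other hand, can always be controlled.

\begin{lemma}\label{lem:torque}
At finite slip and $I>0$, the gradient of the steady-state torque with respect to $(I,\wg)$ is nonzero.
\end{lemma}
\begin{pf}
At $\wg=0$, \eqref{eq:torque} gives $\partial_{\wg}T_e=n\|B(I\cos x)\|^2/R_r>0$. Let $\wg\ne0$. The vector wave $h:=-\nabla_{\is}j$ solves
\[
-L_lh''+\kappa h'+B'(y)h=B'(y)e,
\]
so $\xi^Th$ is two-pole for every $\xi\neq0$. Hence $h(x_1)$ and $h(x_2)$ are independent unless $x_1=x_2$ modulo~$\pi$. In particular $h$ never vanishes and its polar angle is strictly monotone. Differentiating \eqref{eq:ss} in $x$ shows $j'=Ih_2$. Then \eqref{eq:torque} gives
\[
\partial_IT_e=-2n\kappa I\ip{h_2}{h_1'}=\frac{n\kappa I}{\pi}\int_0^{2\pi}\!\det(h,h')\,dx\ne0.
\]
\end{pf}

\section{HF signal injection in the distributed model}\label{sec:hf}

\subsection{The virtual measurements}\label{sec:virt}

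A fast voltage moves $\phi_s$ and leaves $\phi_r$ unchanged. It therefore probes the \emph{ripple map}
\[
\mathcal P(\tilde\phi):=\is(\phi_s+\tilde\phi,\phi_r),\qquad\tilde\phi\in\R^2.
\]
The saliency matrix is $\Sal:=D\mathcal P(0)$.

To see this, write $\phi_s$ in the stator frame and $\phi_r$ in the rotor frame, and add the rotor angle to the state. Then \eqref{eq:dyn} reads $\dot X=F(X)+\mathcal Bu_s$, with $F$ of class $C^2$ and $\mathcal B$ constant. The current at the end of a voltage pulse of area $\tilde\phi$ thus tends to $\mathcal P(\tilde\phi)$ as the duration of the pulse tends to zero.

The periodic analysis of~\cite{Virtual} also carries over. Take $u_s=\bar u+\tilde u\,s(\Omega t)$, with $\bar u$ and $\tilde u$ smooth and $s$ periodic with zero mean. Let $s_1$ be the zero-mean primitive of~$s$. The variable $X-\Omega^{-1}\mathcal B\tilde u\,s_1(\Omega t)$ obeys the equation without injection, up to a Lipschitz function of time multiplied by $\Omega^{-1}s_1(\Omega t)$ and a remainder $O(\Omega^{-2})$. Integration by parts and Gronwall's lemma give, on bounded time intervals,
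\[
\is=\bar\imath_s+\Omega^{-1}\Sal\,\tilde u\,s_1(\Omega t)+O(\Omega^{-2}),
\]
where $\bar\imath_s$ and $\Sal$ are evaluated along a solution with input~$\bar u$. We therefore regard $\Sal\tilde u$ as an output of~\eqref{eq:dyn}. Injection along two directions provides all of~$\Sal$.

\subsection{The saliency matrix determines the slip}

Equation \eqref{eq:phir} can be written
\begin{equation}\label{eq:hf}
-L_ly''+B(y)=L_l\is^Te+\phi_r.
\end{equation}
At fixed $\phi_r$, the vector wave $g:=\nabla_{\is}y$ thus solves
\begin{equation}\label{eq:g}
-L_lg''+B'(y)g=L_le.
\end{equation}
Differentiating \eqref{eq:phis} yields
\begin{equation}\label{eq:S}
\Sal^{-1}=\nabla^2W_s(\is)+L_l(\mathcal I-G),\qquad G:=\ip{g}{e^T},
\end{equation}
where $\mathcal I$ is the identity. The matrix $G$ is symmetric positive definite and depends only on~$y$. At a given current it carries the same information as~$\Sal$. Following~\cite{Source}, we define the amplitude $b\ge0$ and the orientation $\sigma$ of the saliency by $\Sal_{11}-\Sal_{22}=2b\cos\sigma$ and $\Sal_{12}=b\sin\sigma$. Here $\sigma$ is referred to the stator current.

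\begin{theorem}\label{th:sal}
Assume \eqref{eq:B}, and consider the steady states with $\is=(I,0)^T$, $I>0$.

\emph{(a)} The map $\vt\mapsto\Sal$ is $C^1$ and injective on the slip circle, and its derivative never vanishes.

\emph{(b)} At finite nonzero slip, $\Sal_{12}$ has the sign opposite to that of~$\wg$.

\emph{(c)} If $W_s$ is quadratic, then $b>0$ at every slip. However, on $0<\wg<\infty$ the orientation $\sigma$ is not injective and has a stationary point.
\end{theorem}
\begin{pf}
By \eqref{eq:g} and Lemma~\ref{lem:sturm}, $\xi^Tg$ is two-pole for every $\xi\ne0$. Consequently, \emph{for every two-pole wave $f$ there is a $\xi$ with $\xi^Tg\sim f$}: take $\xi\neq0$ orthogonal to $g(x_0)$, where $f(x_0)=0$, and adjust its sign. If $B'(y)$ is even, the components of $g$ are even and odd respectively. Since $G$ is positive definite, they then have the signs of $\cos x$ and $\sin x$.

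Let $y_1,y_2$ be two MMF waves, with associated $g^{(1)},g^{(2)}$ and $G^{(1)},G^{(2)}$. The resolvent identity for \eqref{eq:g} gives
\begin{multline}\label{eq:res}
L_l\,\xi^T(G^{(1)}-G^{(2)})\eta\\
=\bigl\langle\bigl(B'(y_2)-B'(y_1)\bigr)\,\xi^Tg^{(1)},\ \eta^Tg^{(2)}\bigr\rangle.
\end{multline}
By \eqref{eq:B}, $B'$ is a strictly decreasing function of~$y^2$, so
\[
B'(y_2)-B'(y_1)\sim(y_1-y_2)(y_1+y_2).
\]
If both factors are two-pole, we can choose
\begin{equation}\label{eq:match}
\xi^Tg^{(1)}\sim y_1-y_2,\qquad\eta^Tg^{(2)}\sim y_1+y_2.
\end{equation}
The integrand in \eqref{eq:res} is then positive almost everywhere, and $G^{(1)}\ne G^{(2)}$.

By Lemma~\ref{lem:shape}, $G$ is therefore injective on $[0,\frac\pi2]$, and $G(\vt)\ne G(-\vt)$ for $0<\vt<\frac\pi2$. By \eqref{eq:mirror}, these two matrices differ only by the sign of~$G_{12}$. So $G$ is also injective on $[-\frac\pi2,0]$, and $G_{12}$ has one strict sign on $(0,\frac\pi2)$ and the opposite sign on $(-\frac\pi2,0)$. Hence $G$ is injective on the whole circle.

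Passing to the limit in \eqref{eq:res} gives the continuous derivative
\begin{equation}\label{eq:dG}
L_l\,\xi^T(\partial_\vt G)\eta=\ip{-B''(y)\,\partial_\vt y\;\xi^Tg}{\eta^Tg}.
\end{equation}
Here $-B''(y)\sim y$. By Lemma~\ref{lem:shape}(a) we can choose $\xi^Tg\sim\partial_\vt y$ and $\eta^Tg\sim y$, which makes \eqref{eq:dG} positive. This proves~(a).

At $\vt=0$, \eqref{eq:zero} shows that the integrand of $\partial_\vt G_{12}$ has the sign of $-\cos^2x\sin^2x$. Thus $G_{12}<0$ on $(0,\frac\pi2)$. Since $\nabla^2W_s(\is)$ is diagonal, (b) follows from~\eqref{eq:S}.

For (c), let $\vt\in\{0,\frac\pi2\}$, so that $G$ is diagonal. By \eqref{eq:loc}, the even wave $y_1:=y_\vt$ is an odd, strictly increasing function of $\cos x$. Its translate $y_2(x):=y_1(x-\frac\pi2)$ is the same function of $\sin x$, so $y_1\pm y_2\sim\cos x\pm\sin x$. The translation exchanges the diagonal entries of~$G$. Evaluating \eqref{eq:match} at $0$ and $\frac\pi2$ gives $\xi_1,\eta_1,\eta_2>0>\xi_2$. By \eqref{eq:res}, $(G_{11}-G_{22})(\xi_1\eta_1-\xi_2\eta_2)>0$. Therefore $\Sal_{11}>\Sal_{22}$, that is, $b>0$ and $\sigma=0$, at both ends of $[0,\frac\pi2]$. In between, (b) gives $b>0$ and $-\pi<\sigma<0$. So $\sigma$ has an interior minimum.
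\end{pf}

A nonzero $2\times2$ matrix annihilates at most one direction, so at most one injection direction is insensitive to the slip. The proof also exhibits a direction that always works, namely $\tilde u=\Sal^{-1}\eta$ with $\eta^Tg\sim y$. It is the one whose MMF ripple has the same nodes as the main wave. Part (c) complements the warning in~\cite{Source} about algorithms that use only part of the available information. With linear stator leakage, the orientation alone loses its sensitivity at some load, for every admissible curve and every current amplitude.

\section{Observation and control with signal injection}\label{sec:obs}

\subsection{Speed regulation around the zero-frequency line}

For a distributed rotor, the property needed to build a linear observer is exponential detectability: some bounded output injection makes the linearized system exponentially stable.

\begin{theorem}\label{th:local}
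Assume \eqref{eq:B}. Consider a steady state with $\ws=0$, $I>0$, arbitrary speed $\omega_0$ and load~$T_{l,0}$. Let the output be $Y:=(\is,\Sal\tilde u)$, with $\tilde u$ fixed in the $dq$ frame.

\emph{(a)} The linearization of \eqref{eq:dyn}, augmented by $\dot T_l=0$, is exponentially detectable if and only if the derivative along the steady states satisfies
\begin{equation}\label{eq:dir}
(\partial_{\wg}\Sal)\tilde u\ne0.
\end{equation}
This holds for all nonzero $\tilde u$ outside at most one line.

\emph{(b)} Under \eqref{eq:dir} there is a finite-dimensional controller, fed by $Y$ and a reference $\omega^*$, with the following property. For all constant $(\omega^*,T_l)$ near $(\omega_0,T_{l,0})$ and all initial states near the nominal one, the nonlinear closed loop converges exponentially to a steady state with $\omega=\omega^*$.
\end{theorem}

We use two standard facts about systems on a Hilbert space with bounded finite-rank input and output operators. First, suppose the generator is a bounded finite-rank perturbation of an exponentially stable one. Then the space splits into a finite-dimensional invariant part and an exponentially stable part~\cite[Sec.~V.3]{Engel}, so exponential stabilizability and detectability reduce to the Hautus tests on $\operatorname{Re}\lambda\ge0$. Second, if both properties hold, a finite-dimensional linear output compensator makes the closed loop exponentially stable~\cite{Jacobson}.

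\begin{pf}
Put $A:=-L_l\partial_x^2+B'(y)$. The linearized rotor equation is
\[
\partial_t\delta\phi_r=\A_r\delta\phi_r-R_r\partial_x^2A^{-1}\bigl(B'(y)e^T\delta\is\bigr)+\phi_r'\,\delta\wg,
\]
with $\A_r:=\wg\partial_x+R_r\partial_x^2A^{-1}$. As in \eqref{eq:contr}, $\|e^{t\A_r}\|\le e^{-\gamma t}$. All other terms are bounded with finite rank, so the Hautus tests apply.

For given $(\delta\is,\delta\wg)$, exactly one $\delta\phi_r$ makes this equation stationary. We call it the \emph{steady variation}. The corresponding $\delta y$ is the derivative of the steady-state MMF, because both solve the linearization of $R_rj'+\wg\phi_r=0$ and \eqref{eq:fred} is injective. The same then holds for $\delta\phi_s$, $\delta T_e$ and $\delta\Sal$, since $\phi_s$, $T_e$ and $\Sal$ are functions of $(\is,y)$.

\emph{Detectability.} Take an eigenvector with $\operatorname{Re}\lambda\ge0$ and $\delta\is=0$. If $\lambda\ne0$, then $\delta T_l=0$, and $\delta\phi_s=0$ because $\ws=0$. Hence $\delta\omega=0$ and then $\delta\phi_r=0$. If $\lambda=0$, the eigenvectors with $\delta\is=0$ are exactly the steady variations with $\delta\wg=-\delta\omega\neq0$ and $\delta T_l=\delta T_e$. Their virtual output is $-\delta\omega\,(\partial_{\wg}\Sal)\tilde u$. With Theorem~\ref{th:sal}(a), this proves~(a).

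\emph{The controller.} By \eqref{eq:dir}, the steady-state map $(\is,\wg)\mapsto Y$ is an immersion. So there is a $C^1$ function $\Gamma$ with $\Gamma(Y)=\wg$ on all nearby steady states. Add the integrator
\[
\dot\chi=\ws-\Gamma(Y)-\omega^*,
\]
treat $T_l$ as a parameter, and take $(Y,\chi)$ as output. The previous step shows that this system is detectable.

To check stabilizability, let $(\ell_s,\ell_r,\ell_\omega,\ell_\chi)$ be a left eigenvector with $\operatorname{Re}\lambda\ge0$ that annihilates the inputs. The input $u_s$ forces $\ell_s=0$. Testing against a variation of $\chi$ alone gives $\lambda\ell_\chi=0$, and testing against $\delta\omega=\delta\ws=1$ gives $\ell_\chi=\lambda\ell_\omega$. So $\ell_\chi=0$ and $\lambda\ell_\omega=0$. If $\lambda=0$, Lemma~\ref{lem:torque} supplies a steady variation with $\delta T_e\ne0$, and testing against it gives $\ell_\omega=0$ in this case too. Variations with $\delta\is=0$ and $\delta\wg=0$ then give $\ell_r(\A_r-\lambda)=0$, so $\ell_r=0$. We can therefore fix a finite-dimensional compensator whose closed-loop generator $\A$ is exponentially stable.

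\emph{Equilibria.} Eliminating the rotor by Lemma~\ref{lem:exist} leaves a square $C^1$ system of equations for $\is$, $\wg$, $\omega$, $\chi$ and the compensator state. A nonzero null vector of its Jacobian, completed by its steady variation, would be one of~$\A$. So the Jacobian is invertible, and the equilibrium persists and moves continuously with $(\omega^*,T_l)$. There $\dot\chi=0$ means $\omega=\omega^*$.

\emph{Nonlinear stability.} The deviation $\zeta$ from this equilibrium obeys
\[
\dot\zeta=(\A+\nu(t)\partial_x)\zeta+r,
\]
where $\partial_x$ acts on the rotor component and $\nu$ is the difference between the actual and the nominal slip. All terms other than transport are $C^1$, and the equilibrium value of $\phi_r'$ is continuous in $\V^*$ by Lemma~\ref{lem:exist}. So for any $\varepsilon>0$ we have $|\nu|\le\varepsilon$ and $\|r\|\le\varepsilon\|\zeta\|$, once the parameters and the state are close enough to nominal.

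The unbounded term $\nu\partial_x$ needs care. Write $\A=\A_0+\mathcal F$, with $\A_0$ equal to $\A_r$ on the rotor and to $-\gamma$ elsewhere, and $\mathcal F$ of finite rank. Let $U_\nu$ and $V_\nu$ be the evolution operators of $\A_0+\nu\partial_x$ and $\A+\nu\partial_x$. Whatever $\nu$ is, $\|U_\nu(t,s)\|\le e^{-\gamma(t-s)}$.

As $\sup|\nu|\to0$, $U_\nu$ and its adjoint converge strongly to $U_0$ and its adjoint, uniformly for bounded $t-s$. Indeed this holds for translations, and the Duhamel series preserves it under a fixed bounded perturbation. Since $\mathcal F$ has finite rank, $U_\nu\mathcal F$ and $\mathcal FU_\nu$ converge in norm. The Duhamel series in $\mathcal F$ then shows that $V_\nu-U_\nu\to V_0-U_0$ in norm.

Choose $t_0$ with $\|e^{t_0\A}\|+2e^{-\gamma t_0}<\frac12$. For small $\sup|\nu|$ we get $\|V_\nu(s+t_0,s)\|\le\frac12$ for all~$s$. Thus $V_\nu$ decays exponentially, uniformly in~$\nu$. For small $\varepsilon$, Gronwall's lemma absorbs~$r$, so solutions starting close enough stay in the neighborhood and converge exponentially.
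\end{pf}

No time-invariant controller fed by $\is$ and $\omega^*$ alone can achieve~(b) around this equilibrium. The neighboring steady states with $\ws=0$ have the same terminal data, so they would be closed-loop equilibria with the wrong speed.

\subsection{A global estimator and a scalar control law}

Theorem~\ref{th:sal} also gives a result with no restriction on the initial state. Suppose the motor is current-fed with $\is=(I,0)^T$ and the whole matrix $\Sal$, hence~$G$, is measured. Let $G(\hat\vt)$ be any point of the steady-state curve nearest to the measured~$G$, and let $\hat\omega_g$ be the corresponding slip. The speed estimate is $\ws-\hat\omega_g$. It uses neither the fundamental voltage nor~$R_s$. We write $[f]:=\limsup_{t\to\infty}|f(t)|$ and take all speeds to be locally Lipschitz in time.

\begin{theorem}\label{th:global}
Assume \eqref{eq:B} and fix $I>0$. There are $\beta,\tau>0$ such that the following holds for the current-fed motor, from any initial state.

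\emph{(a)} If $[\dot\omega_g]\le2\beta$, then $[\hat\omega_g-\wg]\le\tau[\dot\omega_g]$.

\emph{(b)} Let $\wg^*\in\R$ and $0<k\le1/(4\tau)$, and apply
\[
\dot\omega_s=\operatorname{sat}\bigl(k(\wg^*-\hat\omega_g)\bigr),
\]
where $\operatorname{sat}$ clips to $[-\beta,\beta]$ and $\operatorname{sat}(\infty):=0$. Every solution on $[0,\infty)$ with $[\dot\omega]<\beta$ satisfies
\[
[\hat\omega_g-\wg]\le4\tau[\dot\omega],\qquad[\wg-\wg^*]\le2[\dot\omega]/k.
\]
\end{theorem}
\begin{pf}
(a) Let $E$ be the distance in $\V^*$ from $\phi_r(t)$ to the steady flux wave at the slip~$\vt(t)$. The latter solves \eqref{eq:rotor} with its own time derivative as forcing. By Lemma~\ref{lem:exist} and \eqref{eq:contr}, $\dot E\le-\gamma E+C_1|\dot\vt|$. Put $a:=\tan\vt$ and $V:=(1+a^2)E$. Then
\[
\dot V\le-(\gamma-|\dot a|)V+C_1|\dot a|,
\]
so $[V]\le2C_1[\dot a]/\gamma$ whenever $[\dot a]\le\gamma/2$.

By \eqref{eq:hf} and \eqref{eq:res}, $G$ is Lipschitz in $\phi_r\in\V^*$. By Theorem~\ref{th:sal}(a) and compactness, $\vt\mapsto G(\vt)$ has a Lipschitz inverse. The choice of $\hat\vt$ therefore gives, on the slip circle,
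\[
|\hat\vt-\vt|\le C_2E=C_2V\cos^2\vt.
\]
For small $\beta$ we eventually have $C_2V\le\frac12$. Then $|\cos|\ge\frac12|\cos\vt|$ between $\vt$ and~$\hat\vt$, so $|\tan\hat\vt-\tan\vt|\le4C_2V$. This proves~(a).

(b) Put $z:=\wg-\wg^*$ and $w:=\hat\omega_g-\wg$, so that $\dot z=-\operatorname{sat}(k(z+w))-\dot\omega$. Then $[\dot z]\le2\beta$, and (a) gives $[w]\le\tau[\dot z]<\infty$. Since $[\dot\omega]<\beta$, at late times $|z|$ decreases at a definite rate whenever it exceeds $[w]+[\dot\omega]/k$ by a fixed amount. Hence $[z]\le[w]+[\dot\omega]/k$, and
\[
[w]\le\tau\bigl(k[z]+k[w]+[\dot\omega]\bigr)\le\tfrac12[w]+2\tau[\dot\omega].
\]
Both bounds follow.
\end{pf}

If the load holds the speed constant, the slip converges to its reference, and the torque to the corresponding steady value. This includes the speed $\omega=-\wg^*$, for which the motor settles at zero stator frequency.

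\subsection{The ripple determines the whole rotor flux}

During a fast transient, three numbers cannot describe the wave~$\phi_r$. The ripple map contains more, since its higher derivatives govern the harmonics of the current ripple. We now assume in addition that
\begin{equation}\label{eq:an}
B\text{ is real analytic},\quad B_\infty:=\lim_{y\to\infty}M(y)<\infty,
\end{equation}
where $M(y):=B(y)-L_\infty y$. Note that $B_\infty>0$ by~\eqref{eq:B}. The usual $\tanh$, $\arctan$ and Langevin laws for $M$ satisfy all our assumptions.

\begin{theorem}\label{th:tomo}
Assume \eqref{eq:B} and \eqref{eq:an}. Two states $(\phi_s,\phi_r)\in\R^2\times\V^*$ whose ripple maps agree on some neighborhood of~$0$ are equal. If two trajectories, with arbitrary voltages and loads, have this property at each time of an interval, their speeds agree at all those times where $\phi_r\ne0$.
\end{theorem}
\begin{pf}
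Fix the state. For a trial current $\imath\in\R^2$, let $y$ solve \eqref{eq:hf} with $\imath$ in place of~$\is$, and let $\Phi(\imath)$ be the resulting flux~\eqref{eq:phis}. Put $p:=\imath^Te$. Since $\nabla W_s(\imath)$ is parallel to~$\imath$,
\[
Q(\imath):=-\Phi(\imath)^T\J\imath=\ip{B(y)}{p'}.
\]
As $\V\subset C^0$, the analytic implicit function theorem shows that $Q$ is analytic on~$\R^2$. The inverse of the ripple map is $\Phi-\phi_s$. The data thus give $Q(\imath)+\phi_s^T\J\imath$ on an open set, hence everywhere. So $Q$ is known up to a linear function.

Let $\Lambda:=-L_l\partial_x^2+L_\infty$, $f:=\Lambda^{-1}\phi_r\in\V$ and $c:=L_l/(L_l+L_\infty)$. Equation \eqref{eq:hf} becomes
\begin{equation}\label{eq:ylarge}
y=cp+f-\Lambda^{-1}M(y).
\end{equation}
Substituting this into $B(y)=L_\infty y+M(y)$ gives $Q=L_\infty\ip{f}{p'}+\ip{M(y)}{cp'}$. Now express $cp'$ from \eqref{eq:ylarge}. Both $\ip{M(y)}{y'}$ and $\ip{M(y)}{\partial_x\Lambda^{-1}M(y)}$ vanish, so
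\[
Q(\imath)=L_\infty\ip{f}{p'}-\ip{M(y)}{f'}.
\]
The first term is linear in~$\imath$. Take $\imath=\rho\,e(\alpha)$ with $\rho\to\infty$. By \eqref{eq:ylarge}, $y-cp$ stays bounded, so $M(y)\to B_\infty\operatorname{sign}\cos(x-\alpha)$ almost everywhere. By dominated convergence, $\ip{M(y)}{f'}\to\frac4\pi B_\infty f(\alpha+\frac\pi2)$. Therefore
\[
f\bigl(\alpha+\tfrac\pi2\bigr)=\frac{\pi}{4B_\infty}\lim_{\rho\to\infty}\bigl(Q(2\rho\,e(\alpha))-2Q(\rho\,e(\alpha))\bigr).
\]
The unknown linear function cancels in this expression. The data thus determine~$f$, then $\phi_r=\Lambda f$, and finally $\phi_s=\Phi(\mathcal P(0))$.

For two trajectories written in the same frame, the waves $\phi_r$ and $j$ coincide on the interval. Subtracting the rotor equations leaves $(\omega_1-\omega_2)\phi_r'=0$, and a nonzero wave is not constant.
\end{pf}

By section~\ref{sec:virt}, any two distinct flux states are thus told apart by a short voltage pulse of arbitrarily small area. With linear iron, in contrast, the ripple map depends on the state only through~$\is$.

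The inversion formula has a physical reading. A large current saturates all the teeth except those near the nodes of its MMF, and turning the current scans the rotor with these nodes. This idea is borrowed from field-free-line magnetic particle imaging~\cite{MPI}. The passage from small to large ripples is an analytic continuation, so Theorem~\ref{th:tomo} asserts uniqueness and not robustness to noise.

\section{Conclusion}

For the distributed cage model with a strictly concave tooth curve, the saliency matrix determines the steady-state slip at every nonzero current, however deep the saturation. With exact virtual measurements, this is enough to regulate the speed locally across the zero-frequency line with a finite-dimensional controller. For analytic curves with a finite saturation level, the full ripple determines the entire rotor flux.

The sign argument relies on there being a single saturating path that depends on the rotor state. Saturated yokes or rotor bridges would add terms to \eqref{eq:res} whose signs we do not control. Their treatment, the effect of demodulation errors in closed loop, and a comparison with measurements remain open.

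\end{document}
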